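# EXACT SDP-RELAXATIONS OF QUASI-POLYNOMIAL SIZE FOR RANDOMLY PERTURBED POLYNOMIAL OPTIMIZATION WITH SPARSITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbf P$ be a feasible polynomial optimization problem of bounded degree, with $n$ variables and $m$ inequality constraints. Suppose that its variables are grouped into blocks of bounded size with the running intersection property, and that each block carries a ball constraint. Lasserre proved that the sparse SDP-relaxations of $\mathbf P$ converge, but in the worst case they become exact only at an exponential order, or never. We add independent random numbers, uniform on $[0,\sigma]$ with $\sigma\le1$, to the linear coefficients of the objective and to the constant terms of the constraints. Let $N\ge2$ bound $n$, $m$, $1/\sigma$ and the coefficients. With probability at least $1-1/N$:

(a) The sparse relaxation of order $N^{O(\log(m+2))}$ is *exact* for the perturbed problem and returns its unique global minimizer. No convexity or constraint qualification is assumed.

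(b) Order $N^{O(1)}$ suffices if all but a bounded number of the constraints satisfy a uniform linear independence condition.

The main step is a quantitative genericity theorem for smooth nonconvex programs, sparse or not. After the same perturbation, the condition number of the global minimizer is at most quasi-polynomial with high probability.

*Key words and phrases.* Polynomial programming; semidefinite relaxations; sparsity; finite convergence; smoothed analysis.

## 1. Introduction

We study the problem

$$\mathbf P:\qquad \min_{x\in\mathbb R^n}\ \{\,f(x)\mid g_j(x)\ge0,\quad j=1,\dots,m\,\}\tag{1.1}$$

with sparse polynomial data. The set $\{1,\dots,n\}$ is covered by small blocks $I_1,\dots,I_p$. Each $g_j$ involves the variables of one block, and $f$ is a sum of polynomials of the same kind. The blocks have the *running intersection property*: for each $k\ge2$ there is $s(k)<k$ with

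$$S_k:=I_k\cap(I_1\cup\dots\cup I_{k-1})\subseteq I_{s(k)}.\tag{1.2}$$

Waki et al. [18] introduced semidefinite (SDP) relaxations of $\mathbf P$ with one moment matrix per block, and solved nonconvex problems with hundreds of variables. Lasserre [10] added a ball constraint to each block and proved that, under (1.2), the values of the resulting relaxations $\mathbf Q_r$ tend to $\min\mathbf P$. He also gave a rank test which detects that a relaxation is *exact*.

For blocks of bounded size, $\mathbf Q_r$ has size polynomial in $n$, $m$ and $r$. The reach of the method therefore depends on the order $r$ at which exactness occurs, and in the worst case there is no good bound. The problem is NP-hard [4]. The sparse hierarchy may never be exact [13]. Even with blocks of two variables, its error may stay above $1/2$ until $r$ is exponential in $n$ (Proposition 3.7).

We show that these instances are fragile. In the manner of smoothed analysis [15], we start from an arbitrary instance and consider

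$$\mathbf P(\omega):\qquad \min_x\ \{\,f(x)+\langle c,x\rangle\mid g_j(x)+b_j\ge0,\quad j=1,\dots,m\,\},\tag{1.3}$$

where $\omega=(b,c)$ is uniform on $[0,\sigma]^m\times[0,\sigma]^n$. The sparsity pattern is unchanged.

**Contribution.** Fix the degree and the block size, and assume that $\mathbf P$ is feasible, satisfies (1.2) and includes the ball constraints. Let $N\ge 2$ bound $n$, $m$, $1/\sigma$ and the coefficients.

(a) With probability at least $1-1/N$, the relaxation of order $N^{O(\log(m+2))}$ is exact for $\mathbf P(\omega)$ (Theorem 3.2). Thus noise of inverse polynomial size suffices for an SDP of quasi-polynomial size to be exact, however degenerate the original constraints are.

(b) In the exponent, $m$ can be replaced by the largest number $\nu$ of approximate linear dependencies among the gradients of nearly active constraints. The SDP has polynomial size when $\nu$ is bounded.

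(c) Both statements rest on Theorem 3.4, which needs neither sparsity nor polynomial data. It bounds by $N^{O(\log(\nu+2))}$, with high probability, the constants in linear independence, strict complementarity and *global* quadratic growth at the global minimizer.

Linear independence is the difficult point in (c). There are exponentially many active sets and critical points, so a union bound gives nothing useful. We argue instead scale by scale. Suppose that the Jacobian at the minimizer has $q$ singular values below $\delta$. We show that nearby problems are governed by only $O(q)$ parameters. It is then unlikely that more than $q/2$ singular values lie below $\delta/N^{O(1)}$. After logarithmically many scales none is left.

**Link with related literature.** Korda, Magron and Ríos-Zertuche [9] obtained convergence rates for the sparse hierarchy. Bienstock and Muñoz [4] built linear programs of size polynomial in $1/\varepsilon$ that solve $\mathbf P$ with tolerance $\varepsilon$ in feasibility and optimality. Neither result concerns exactness. Nie, Qu, Tang and Zhang [13] characterized exactness of the sparse hierarchy and derived sufficient conditions, and Fantuzzi and Fuentes [7] gave rank conditions that detect it.

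For the dense hierarchy, Nie [12] proved generic finite convergence, and the preprint [20] bounds the exact order in terms of problem-dependent constants. The generic validity of the optimality conditions under the perturbation (1.3) is due to Spingarn and Rockafellar [16]. Their proof uses Sard's theorem, whose quantitative versions [19] have constants exponential in the dimension. Polynomial smoothed bounds are known for condition numbers of linear programs [6] and for gaps in binary linear programs [3]. We know of no earlier subexponential bound of this kind for general nonconvex constraints, or for the exact order of $\mathbf Q_r$ under such constraints.

Several tools are borrowed. Lemma 6.1 is a continuous form of the isolation lemma [11], proved by the shifting argument of [17]. Lemma 6.2 quantifies Clarke's observation [5] that almost all perturbed problems are calm. To pass from a well-conditioned minimizer to a certificate, we combine nonlinear multipliers (compare [2, 14]), approximation of partial minima as in [8], and truncation of a smooth square root as in [1].

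Section 2 fixes notation and Section 3 states the results. The proofs are in Section 4, with five auxiliary lemmas deferred to an appendix.

## 2. Notation and definitions

We write $\|\cdot\|$ for the Euclidean norm and the associated operator norms, and $t^\pm=\max(\pm t,0)$. The ring of polynomials in $X(I)=\{X_i\mid i\in I\}$ is $\mathbb R[X(I)]$, and s.o.s. means sum of squares. For a given $\omega=(b,c)$ put

$$f_c(x)=f(x)+\langle c,x\rangle,\qquad t_j(x)=g_j(x)+b_j,\qquad \operatorname{viol}(x)=\max_j\,t_j(x)^-.$$

### 2.1. The sparse relaxations

Let $\{1,\dots,m\}$ be partitioned into $J_1,\dots,J_p$, with $g_j\in\mathbb R[X(I_k)]$ for $j\in J_k$. Let $y=(y_\alpha)$ be indexed by the monomials of degree at most $2r$ supported in a single block, and let $L_y$ be the linear functional $X^\alpha\mapsto y_\alpha$. The moment matrix $M_r(y,I_k)$ represents the form $u\mapsto L_y(u^2)$ on polynomials $u\in\mathbb R[X(I_k)]$ of degree at most $r$. The localizing matrix $M_s(t_jy,I_k)$ represents $u\mapsto L_y(t_ju^2)$ in degree at most $s$. With $r_j=\lceil\deg g_j/2\rceil$, the relaxation of [10] is

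$$\mathbf Q_r(\omega):\qquad\inf_y\ \{\,L_y(f_c)\mid y_0=1,\ M_r(y,I_k)\succeq0,\ M_{r-r_j}(t_jy,I_k)\succeq0\ \ (j\in J_k,\ k\le p)\,\}.$$

Its dual $\mathbf Q_r^*(\omega)$ maximizes the real number $\tau$ subject to $f_c-\tau\in\mathcal C_r(b)$. Here $\mathcal C_r(b)$ is the cone of polynomials

$$\sum_{k=1}^p\Big(q_k+\sum_{j\in J_k}q_{jk}\,t_j\Big),$$

with $q_k,q_{jk}\in\mathbb R[X(I_k)]$ s.o.s. and every term of degree at most $2r$. One always has $\sup\mathbf Q_r^*(\omega)\le\inf\mathbf Q_r(\omega)\le\min\mathbf P(\omega)$.

### 2.2. Approximate corank

For $S\subseteq\{1,\dots,m\}$, let $G_S(x)$ be the matrix with rows $\nabla g_j(x)^T$, $j\in S$. For a matrix $G$, let $\operatorname{cor}_\delta G$ be the number of eigenvalues of $GG^T$ that are at most $\delta^2$. Equivalently, it is the largest dimension of a subspace on which $\|G^Tw\|\le\delta\|w\|$. Hence $\operatorname{cor}_\delta G$ is nondecreasing in $\delta$, and appending a row to $G$ increases it by $0$ or $1$.

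## 3. Main result

**Assumption 3.1.**

(i) *The blocks $I_k$ cover $\{1,\dots,n\}$, have at most $\kappa$ elements, and satisfy (1.2).*

(ii) *$f=f_1+\dots+f_p$, and $f_k,g_j\in\mathbb R[X(I_k)]$ for $j\in J_k$. These polynomials have degree at most $d$.*

(iii) *There is $M\ge1$ such that each $J_k$ contains the constraint $M^2-\|X(I_k)\|^2\ge0$, and all coefficients of the $f_k$ and $g_j$ have absolute value at most $M^2$.*

(iv) *$\mathbf P$ has a feasible point.*

This is the setting of [10], with names for the size parameters. Let $0<\sigma\le1$, and put

$$\mathbf B=[-2M,2M]^n,\qquad\mathbf K_b=\{x\in\mathbf B\mid g_j(x)+b_j\ge0,\ j=1,\dots,m\}.$$

For $b\in[0,1]^m$, the set $\mathbf K_b$ is the feasible set of $\mathbf P(\omega)$. It is nonempty and lies at distance at least $1/2$ from the boundary of $\mathbf B$. For $N\ge2$ define

$$\nu(N)=\max\big\{\operatorname{cor}_{1/N}G_S(x)\ \big|\ b\in[0,\sigma]^m,\ x\in\mathbf K_b,\ S=\{j: t_j(x)\le N^{-2}\}\big\}.\tag{3.1}$$

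This number is nonincreasing in $N$, and it is always at most $m$.

### 3.1. Exact SDP-relaxations

**Theorem 3.2.** *There is a constant $C=C(\kappa,d)$ with the following property. Let Assumption 3.1 hold, let $N\ge\max(2,n,m,M,1/\sigma)$, and put*

$$r^*=N^{C\log(\nu(N)+2)}\le N^{C\log(m+2)}.$$

*Let $\omega$ be uniform on $[0,\sigma]^{m+n}$. With probability at least $1-1/N$, the problem $\mathbf P(\omega)$ has a unique global minimizer $x^*$, and for every $r\ge r^*$:*

(a) $\max\mathbf Q_r^*(\omega)=\min\mathbf Q_r(\omega)=\min\mathbf P(\omega)$.

(b) *Every optimal solution $y$ of $\mathbf Q_r(\omega)$ satisfies $y_\alpha=(x^*)^\alpha$ for $|\alpha|\le2r-2$. In particular, all matrices $M_{r-1}(y,I_k)$ have rank one, and $x^*$ is the vector of first-order moments.*

The proof is in §4.3. Since $N$ may be enlarged, any failure probability can be prescribed. By shifting the data, the theorem also covers centered noise, provided that the problem is feasible for all values of the noise. An equation enters as two inequalities, and the perturbation thickens it to a slab. Proposition 3.7 shows that equations cannot in general be kept unperturbed.

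### 3.2. Conditioning of the global minimizer

Let $x^*\in\mathbf K_b$ have active set $A=\{j\mid t_j(x^*)=0\}$. For $\gamma,\Lambda>0$ consider the inequality

$$f_c(x)-f_c(x^*)+\Lambda\operatorname{viol}(x)\ \ge\ \gamma\|x-x^*\|^2+\gamma\sum_{j\in A}t_j(x)^+\qquad\forall x\in\mathbf B.\tag{3.2}$$

It implies that $x^*$ is the unique global minimizer.

**Definition 3.3.** The point $x^*$ is a *$\Xi$-regular minimizer* if:

- (R1) inequality (3.2) holds with $\gamma=1/\Xi$ and $\Lambda=\Xi$;
- (R2) $\|G_A(x^*)^Tw\|\ge\|w\|/\Xi$ for all $w\in\mathbb R^A$;
- (R3) $t_j(x^*)\ge1/\Xi$ for all $j\notin A$.

By Lemma 6.3, the multipliers of the active constraints then lie in $[1/\Xi,\Xi]$. The next theorem does not use Assumption 3.1.

**Theorem 3.4.** *Let $f$ and $g=(g_1,\dots,g_m)$ be $C^\infty$ near $\mathbf B=[-2M,2M]^n$, and let $0<\sigma\le1$. Assume that $\mathbf K_b$ is nonempty and contained in the interior of $\mathbf B$ for all $b\in[0,\sigma]^m$. Let $N\ge\max(2,n,m,M,1/\sigma)$ also bound the norms on $\mathbf B$ of $f$, $g$ and their derivatives of order at most three.*

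*If $\omega$ is uniform on $[0,\sigma]^{m+n}$, then with probability at least $1-1/N$ the function $f_c$ has a $\Xi$-regular minimizer on $\mathbf K_b$, where*

$$\Xi=N^{C\log(\nu(N)+2)}$$

*and $C$ is an absolute constant.*

The proof is in §4.1.

### 3.3. A sparse representation at the minimum

The following deterministic statement connects Theorem 3.4 with the relaxations.

**Proposition 3.5.** *Let Assumption 3.1 hold, let $\omega\in[0,1]^{m+n}$, and let $x^*$ be a $\Xi$-regular minimizer of $\mathbf P(\omega)$, with $\Xi\ge\max(2,n,m,M)$. Then for some $\alpha>0$ and some $r\le\Xi^{C(\kappa,d)}$,*

$$f_c-f_c(x^*)-\alpha\sum_{k=1}^p\|X(I_k)-x^*(I_k)\|^2\ \in\ \mathcal C_r(b).\tag{3.3}$$

The proof is in §4.2. What matters is that the exponent does not depend on the number of blocks.

### 3.4. Computational complexity

The program $\mathbf Q_r(\omega)$ has at most $p\binom{\kappa+2r}{\kappa}$ variables and $m+p$ matrix inequalities of size at most $\binom{\kappa+r}{\kappa}$. Fix $\kappa$ and $d$, and let $m$, $M$ and $1/\sigma$ be polynomial in $n$. The exact relaxation of Theorem 3.2 then has size $n^{O(\log n)}$, and size $n^{O(1)}$ if $\nu(N)$ is bounded for some $N=n^{O(1)}$. These are bounds on the size of the SDP. We make no claim about the bit complexity of solving it exactly, and we have not optimized the exponents.

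### 3.5. Examples

**Example 3.6.** Take the constraints $1-X_i^2\ge0$ for $i\le n$, the ball constraints with $M^2\ge2\kappa+1$, and $q$ arbitrary further constraints compatible with Assumption 3.1. The ball constraints are never nearly active. The nearly active box constraints have orthogonal gradients of norm larger than $1$. Hence $\nu(N)\le q$. For fixed $q$, Theorem 3.2 gives an exact relaxation of polynomial size for any sparse objective.

The next example shows the role of the noise. Let $T_2,T_3$ be the Chebyshev polynomials, and let $q\ge3$. Take the $n=2q+1$ variables $u_0=v_0,u_1,\dots,u_q,v_1,\dots,v_q$. The blocks $\{u_{i-1},u_i\}$ and $\{v_{i-1},v_i\}$ form a path. Minimize $u_0$ subject to

$$\pm(u_i-T_2(u_{i-1}))\ge0,\qquad\pm(v_i-T_3(v_{i-1}))\ge0,\qquad u_q-1\ge0,\qquad v_q-1\ge0,$$

the bounds $1\pm u_i\ge0$ and $1\pm v_i\ge0$, and the ball constraints with $M=2$.

**Proposition 3.7.** *For this problem, let $b\in[0,100^{-q-1}]^m$, $c\in[0,1]^n$ and $2\le r<2^{q-1}$. Then $\inf\mathbf Q_r(\omega)\le\min\mathbf P(\omega)-1/2$.*

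The proof is in §4.4. With $b=0$, it shows that perturbing the objective alone can leave the exact order at least exponential in $n$. With $\sigma=100^{-q-1}$, it shows that order $\sigma^{-0.15}/4$ can be necessary in Theorem 3.2.

## 4. Proofs

### 4.1. Proof of Theorem 3.4

In this subsection, $a\lesssim a'$ and $a=O(a')$ mean $\|a\|\le N^Ca'$ with an absolute constant $C$. The value of $C$ may change from line to line. It never depends on the parameters $\delta,\Theta,R,q$ introduced below.

**Global growth.** We first show that there are $\gamma\le1\le\Lambda$, with $\Lambda,1/\gamma\lesssim1$, such that (3.2) holds at some $x^*\in\mathbf K_b$ with probability at least $1-1/(2N)$.

By Lemma 6.2 we can choose $\Lambda\lesssim1$ so that, with probability at least $1-1/(4N)$, all minimizers of $f_c+\Lambda\operatorname{viol}$ on $\mathbf B$ are feasible.

Fix $b$. For $\tau>0$ let $\psi_\tau$ be a convex $C^1$ function with $\psi_\tau=0$ on $(-\infty,0]$, $0\le\psi_\tau'\le1$, and $\psi_\tau(t)\ge(t-\tau)^+$. Put

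$$\phi(x)=\gamma(1+mN)\|x\|^2+\gamma\sum_j\psi_\tau(t_j(x)).$$

Since $\psi_\tau$ is convex and $\|\nabla^2g_j\|\le N$, for all $x,x^*\in\mathbf B$ we have

$$\phi(x)-\phi(x^*)-\langle\nabla\phi(x^*),x-x^*\rangle\ge\gamma\|x-x^*\|^2+\gamma\sum_{j:\,t_j(x^*)=0}(t_j(x)-\tau)^+.$$

In particular $\phi$ is strictly convex. Also $\|\nabla\phi\|\lesssim\gamma$, uniformly in $\tau$. Apply Lemma 6.1 with $E=f+\Lambda\operatorname{viol}$. If $\gamma$ is a suitable negative power of $N$, its conclusion holds with probability at least $1-1/(4N)$ for each $\tau$.

With at least the same probability, it holds for infinitely many $\tau\in\{1,1/2,1/3,\dots\}$. The point $x^*$ is the unique minimizer of $f_c+\Lambda\operatorname{viol}$, so it does not depend on $\tau$. If it is feasible, letting $\tau\to0$ gives (3.2). This proves the claim.

By Sard's theorem, for almost every $b$ and every index set $A$, the vector $-b_A$ is a regular value of $(g_j)_{j\in A}$. Let $\Omega$ be the set of $\omega$ for which this and (3.2) hold. Then $\operatorname{Prob}(\Omega)\ge1-1/(2N)$.

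For $\omega\in\Omega$, write $x$ for the minimizer, $A$ for its active set, and $t_j$ for the slack $g_j(x)+b_j$. Lemma 6.3 gives a multiplier $\lambda\in\mathbb R^m$, supported on $A$, with

$$\nabla f(x)+c=\sum_j\lambda_j\nabla g_j(x),\qquad\lambda_j\ge\gamma\ \ (j\in A),\qquad\|\lambda\|\le\Lambda.\tag{4.1}$$

It also shows that $H=\nabla^2f(x)-\sum_j\lambda_j\nabla^2g_j(x)$ satisfies

$$\langle u,Hu\rangle\ge2\gamma\|u\|^2\qquad\forall u\in\ker G_A(x).\tag{4.2}$$

All these objects are measurable functions of $\omega$.

We mark the objects attached to a second parameter $\tilde\omega\in\Omega$ with a tilde, and write $\Delta x=\tilde x-x$, and so on. Apply (3.2) for $\omega$ at the point $\tilde x$, and for $\tilde\omega$ at the point $x$. Both violations are at most $\|\Delta b\|$. Adding the two inequalities gives

$$2\gamma\|\Delta x\|^2+\gamma\sum_{j\in A}(\tilde t_j-\|\Delta b\|)^+\le\|\Delta c\|\,\|\Delta x\|+2\Lambda\|\Delta b\|.$$

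Therefore

$$\|\Delta x\|^2+\sum_{j\in A}\tilde t_j\ \lesssim\ \|\Delta c\|^2+\|\Delta b\|.\tag{4.3}$$

**Halving the number of defects.** For $\omega\in\Omega$ and $\delta>0$, put $S(\omega,\delta)=\{j\mid t_j\le\delta^2\}$ and

$$q(\omega,\delta)=\operatorname{cor}_\delta G_{S(\omega,\delta)}(x),\qquad k(\omega,\delta)=\operatorname{cor}_\delta G_A(x)+|S(\omega,\delta)\setminus A|.$$

Thus $k$ counts small singular values and small positive slacks. By §2.2, $q(\omega,\delta)\le k(\omega,\delta)$.

**Lemma 4.1.** *There is $R=N^{C_0}$, with $C_0$ absolute, such that for every $\delta\in(0,1/N]$,*

$$\operatorname{Prob}\{\omega\in\Omega\mid k(\omega,\delta/R)>q(\omega,\delta)/2\}\le N^{-4}.$$

The theorem follows from this lemma. Let $\nu=\nu(N)$, $\delta_i=R^{-i}/N$, and $i^*=\lceil\log_2(\nu+2)\rceil\le2N$. Apply the lemma at $\delta_0,\dots,\delta_{i^*-1}$. The exceptional sets have total probability at most $2N^{-3}\le1/(2N)$. Outside them, $q(\omega,\delta_0)\le\nu$ gives $k(\omega,\delta_i)\le2^{-i}\nu$ for $1\le i\le i^*$. Hence $k(\omega,\delta_{i^*})=0$, and (R1)–(R3) hold with $\Xi=\max(\Lambda,1/\gamma,\delta_{i^*}^{-2})$. They then hold for every larger $\Xi$ as well.

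*Proof of Lemma 4.1.* Fix $q\in\{0,\dots,m\}$ and put $q'=\lfloor q/2\rfloor+1$, so that $q\le2q'$. We bound the probability of

$$\mathcal E_q=\{\omega\in\Omega\mid q(\omega,\delta)=q,\ \ k(\omega,\delta/R)\ge q'\}.$$

Let $\rho=\delta/\Theta$. Here $\Theta$ is a fixed power of $N$, large enough for the finitely many requirements below. The number $R\ge4$ is chosen after $\Theta$.

*Step 1: cells.* Partition $[0,\sigma]^{m+n}$ into congruent boxes, called cells. Their sides have a common length in $[\rho^2/2,\rho^2]$ in the $b$-coordinates, and a common length in $[\rho/2,\rho]$ in the $c$-coordinates. Fix one cell. By (4.3), any two points of $\Omega$ in it satisfy

$$\|\Delta x\|\lesssim\rho,\qquad A\subseteq S(\tilde\omega,\delta),\tag{4.4}$$

the inclusion because $\Theta$ is large.

*Step 2: classes.* Choose a point $\omega_0\in\mathcal E_q$ in the cell, if there is one. Let $x_0,\lambda_0$ be its minimizer and multiplier, and let $S=S(\omega_0,\delta)$. By (4.4), all multipliers arising in the cell are supported on $S$. Subtracting the equations (4.1) gives

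$$G_S(x_0)^T(\lambda-\lambda_0)=O(\rho).$$

So $\lambda-\lambda_0$ lies within $O(1/\Theta)$ of a fixed subspace of dimension $q$. Its norm is at most $2\Lambda$. For $\Theta$ large we can therefore split the part of $\mathcal E_q$ in the cell into at most $N^{Cq}$ sets, on each of which

$$\|\Delta\lambda\|\le\gamma/(2N).\tag{4.5}$$

Since nonzero multipliers are at least $\gamma$, the active set $A$ is constant on each of these sets.

For $\omega\in\mathcal E_q$ there is an index set $D$, disjoint from $A$, such that

$$|D|\le q',\qquad t_j\le\delta^2/R^2\ \ (j\in D),\qquad\operatorname{cor}_{\delta/R}G_A(x)\ge\ell':=q'-|D|.\tag{4.6}$$

Split once more according to the first such $D$ in some fixed order. There are at most $(m+1)^{q'}$ choices. We obtain at most $N^{Cq'}$ measurable sets, called classes.

*Step 3: slices.* Fix a class, and from now on let $\omega_0$ be a point of that class. Put $G_0=G_A(x_0)$, let $H_0$ be the matrix in (4.2) for $\omega_0$, and let $\ell=\operatorname{cor}_\delta G_0$. Then $\ell'\le\ell\le q$. As $G_0$ has full row rank, its singular value decomposition gives orthogonal splittings

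$$\mathbb R^n=T\oplus V\oplus U,\qquad\mathbb R^A=W\oplus W^\perp.$$

Here $T=\ker G_0$ and $\dim V=\dim W=\ell$. The map $G_0$ sends $V$ onto $W$ with singular values at most $\delta$, and $U$ onto $W^\perp$ with singular values larger than $\delta$. A subspace written as a subscript denotes orthogonal projection. Define

$$\mathcal L=\{(\Delta b,\Delta c)\mid\Delta b_A\in W,\ \ \Delta b_j=0\text{ for }j\notin A\cup D,\ \ \Delta c\in V\},$$

a space of dimension $2\ell+|D|$. A slice is the intersection of the class with a translate of $\mathcal L$. We claim that any two points of one slice satisfy

$$\|\Delta x\|+\|\Delta c\|\ \lesssim\ \|\Delta x_V\|+\delta\|\Delta\lambda_W\|.\tag{4.7}$$

Subtract the active constraints at the two points, and likewise the equations (4.1). This gives

$$G_0\Delta x+\Delta b_A=O(\rho\|\Delta x\|),\tag{4.8}$$

$$\Delta c+H_0\Delta x-G_0^T\Delta\lambda=e,\qquad\|e\|\le\gamma\|\Delta x\|+O(\rho\|\Delta\lambda\|).\tag{4.9}$$

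For (4.9) we used two facts. First, $G_A(\tilde x)=G_0+O(\rho)$. Second, by (4.4) and (4.5), the Hessian of $f-\sum_j\lambda_jg_j$ on the segment $[x,\tilde x]$ differs from $H_0$ by at most $\gamma/2+O(\rho)\le\gamma$.

Project (4.8) on $W^\perp$. The term $\Delta b_A$ disappears, so

$$\|\Delta x_U\|\lesssim\|\Delta x\|/\Theta.$$

Project (4.9) on $U$. The term $\Delta c$ disappears, so $\delta\|\Delta\lambda_{W^\perp}\|\lesssim\|\Delta x\|+\rho\|\Delta\lambda\|$. For $\Theta$ large this yields

$$\rho\|\Delta\lambda\|\lesssim(\|\Delta x\|+\delta\|\Delta\lambda_W\|)/\Theta.$$

Project (4.9) on $T$. Both $\Delta c$ and $G_0^T\Delta\lambda$ disappear, and (4.2) gives

$$2\gamma\|\Delta x_T\|\le\|e\|+O(\|\Delta x_U\|+\|\Delta x_V\|).$$

Together, these three estimates imply

$$2\gamma\|\Delta x\|\le\gamma\|\Delta x\|+O\big(\|\Delta x\|/\Theta+\|\Delta x_V\|+\delta\|\Delta\lambda_W\|\big).$$

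For $\Theta$ large, this is the bound on $\Delta x$ in (4.7). Projecting (4.9) on $V$ then gives the bound on $\Delta c$.

*Step 4: volume of a slice.* On a slice, the vector $(x_V/\delta,\lambda_W)$ ranges over a set of diameter $\lesssim1$ in a space of dimension $2\ell$. Put $\theta=\delta/R$. Cut the slice into at most $(N^C/\theta)^{2\ell}$ pieces on which this vector varies by at most $\theta$.

Fix $\omega$ in one piece, and let $\tilde\omega$ range over that piece. By (4.7), and by (4.8) projected on $W$,

$$\|\Delta x\|+\|\Delta c\|\lesssim\delta\theta,\qquad\|\Delta b_A\|\lesssim\delta^2\theta.$$

For $j\in D$, the identity $b_j=t_j-g_j(x)$ and (4.6) give

$$|\Delta b_j|\le\delta^2/R^2+N\|\Delta x\|\lesssim\delta^2/R.$$

By (4.6) there is a subspace $W'\subseteq\mathbb R^A$ of dimension $\ell'$ whose unit vectors $w$ satisfy $\|G_A(x)^Tw\|\le\delta/R$. Taylor's formula at $x$ gives

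$$|\langle w,\Delta b_A\rangle|\le(\delta/R)\|\Delta x\|+N\|\Delta x\|^2\lesssim\delta^2\theta/R.$$

Moreover,

$$\delta\|w_{W^\perp}\|\le\|G_0^Tw\|\le\delta/R+O(\rho)\le\delta/2,$$

so $\|w_W\|\ge1/2$. Hence the projection of $W'$ on $W$ has dimension $\ell'$. Since $\langle w_W,\Delta b_A\rangle=\langle w,\Delta b_A\rangle$, the component of $\Delta b_A$ in this projected subspace is $O(\delta^2\theta/R)$.

The piece is therefore contained in a box, parallel to $\mathcal L$, of volume at most

$$N^{Cq'}\,(\delta\theta)^\ell\,(\delta^2\theta)^\ell\,R^{-\ell'}\,(\delta^2/R)^{|D|}.$$

When we sum over the pieces, the powers of $\theta$ cancel. So the slice has volume at most $N^{Cq'}\delta^{3\ell+2|D|}R^{-q'}$.

*Step 5: integration.* Rescale $b$ and $c$ so that the cell becomes a unit cube. This preserves $\mathcal L$. Since $3\ell+2|D|\le8q'$, each slice now has volume at most $(N^C\Theta^8/R)^{q'}$.

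Every translate of $\mathcal L$ that meets the cube meets a face of codimension $\dim\mathcal L$, as one sees by taking an extreme point of the intersection. So the projection of the cube on $\mathcal L^\perp$ is covered by the projections of these faces. Its volume is at most $(2m+2n)^{\dim\mathcal L}\le N^{Cq'}$.

Apply Fubini's theorem, sum over the classes, and average over the cells. The result is

$$\operatorname{Prob}(\mathcal E_q)\le(N^C\Theta^8/R)^{q'}.$$

Choose $R=N^{C+6}\Theta^8$. As $q'\ge1$, the sum over $q=0,\dots,m$ is at most $(N+1)N^{-6}\le N^{-4}$. This proves the lemma, and with it Theorem 3.4. $\square$

### 4.2. Proof of Proposition 3.5

Here, and in Lemmas 6.4 and 6.5, the symbols $\lesssim$ and $O(\cdot)$ hide a factor $\Xi^C$, where $C$ depends only on $\kappa$ and $d$. Each step below treats all blocks at once, so the exponent increases only a bounded number of times. Note that $p\le m\le\Xi$.

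Put $\gamma=1/\Xi$, $\Lambda=\Xi$, $f^*=f_c(x^*)$ and $z=x-x^*$. Let $\lambda$ and $H$ be given by Lemma 6.3.

*Step 1: multipliers.* Let $\operatorname{clip}(s;a,a')$ be the point of $[a,a']$ nearest to $s$. For a large number $Z$ define

$$\mu_j(t)=\begin{cases}\operatorname{clip}(\lambda_j-Zt;\,\gamma/2,\,2\Lambda),&j\in A,\\ \Lambda\operatorname{clip}(1-Zt;\,0,\,1)^2,&j\notin A.\end{cases}$$

We claim that, for $Z$ a suitable power of $\Xi$,

$$\Phi(x):=f_c(x)-f^*-\sum_j\mu_j(t_j(x))\,t_j(x)\ge\tfrac\gamma2\|z\|^2\qquad\text{on }\mathbf B.\tag{4.10}$$

Until $Z$ is fixed, the implicit factors do not depend on it.

For all real $t$ one has $-\mu_j(t)t\ge\Lambda t^--\gamma t^+-\Lambda^2/Z$. For $j\notin A$ the same holds without the term $\gamma t^+$. By (3.2),

$$\Phi(x)\ge\gamma\|z\|^2-m\Lambda^2/Z.$$

This proves (4.10) when $\|z\|^2\ge2m\Lambda^2/(\gamma Z)$.

Otherwise $\|z\|\lesssim Z^{-1/2}$. For $Z$ large, (R3) gives $\mu_j(t_j(x))=0$ for $j\notin A$. Write $t_A=(t_j(x))_{j\in A}$. By (R2), the distance from $z$ to $\ker G_A(x^*)$ is $O(\|t_A\|+\|z\|^2)$. Using Lemma 6.3,

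$$f_c(x)-f^*-\langle\lambda,t_A\rangle=\tfrac12\langle z,Hz\rangle+O(\|z\|^3)\ge\tfrac34\gamma\|z\|^2-O(\|t_A\|^2+\|z\|^3).$$

For $j\in A$ we have $(\lambda_j-\mu_j(t))t\ge\min(Zt^2,\gamma|t|/2)$, and $|t_j(x)|\lesssim Z^{-1/2}$. So $\Phi(x)$ exceeds the left side of the last display by at least $\Xi^{-C}Z^{1/2}\|t_A\|^2$. For $Z$ large, (4.10) follows. Fix such a $Z$.

For $j\in J_k$, the function $\sqrt{\mu_j\circ t_j}$ depends only on $x(I_k)$. Its values and Lipschitz constant are $\lesssim1$. On a ball of radius $\Xi^{-C}$ around $x^*(I_k)$ it is smooth, with first three derivatives $\lesssim1$. So Lemma 6.4 applies, with the second-order Taylor polynomial.

It gives $w_j\in\mathbb R[X(I_k)]$, of degree $\lesssim1$, with $|w_j-\sqrt{\mu_j\circ t_j}|\le\eta\|z\|^2$ on $\mathbf B$. If $\eta$ is a small enough negative power of $\Xi$, then

$$\widehat\Phi:=f_c-f^*-\sum_jw_j^2\,t_j\ge\tfrac\gamma4\|z\|^2\quad\text{on }\mathbf B,\qquad\widehat\Phi(x^*)=0.\tag{4.11}$$

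*Step 2: splitting along the blocks.* Put $\beta=\gamma/(8p)$ and $F=\widehat\Phi-\beta\sum_k\|z(I_k)\|^2$. Then $F\ge\frac\gamma8\|z\|^2$ on $\mathbf B$. Write $F=\sum_kF_k$, where $F_k\in\mathbb R[X(I_k)]$ vanishes at $x^*$ and has degree and sup-norm $\lesssim1$. By Markov's inequality, the first three derivatives of $F_k$ are also $\lesssim1$.

Regard $s(k)$ in (1.2) as the parent of $k$, and set $S_1=\emptyset$. Let $\mathcal D_k$ consist of $k$ and its descendants. Let $U_k$ be the set of variables whose first block has its index in $\mathcal D_k$. By (1.2), a variable of $I_l$ belongs to every block on the ancestral path from $l$ to its first block. Hence the blocks in $\mathcal D_k$ involve only $S_k\cup U_k$, and the other blocks do not involve $U_k$. Define

$$V_k(x(S_k))=\min_{x(U_k)}\ \sum_{l\in\mathcal D_k}F_l,$$

where all variables range over $[-2M,2M]$. Then $V_1=0$, each $V_k$ has Lipschitz constant $\lesssim1$, and

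$$F_k+\sum_{l:\,s(l)=k}V_l-V_k\ge0\qquad\text{on }\mathbf B.\tag{4.12}$$

We show that $V_k$ has a second-order expansion. Write $\sum_{l\in\mathcal D_k}F_l=\Psi(\xi,u)$, with $\xi=z(S_k)$ and $u=z(U_k)$. Evaluating $F$ at points that agree with $x^*$ outside $U_k$ gives $\Psi(0,u)\ge\frac\gamma8\|u\|^2$. Therefore

$$\Psi(\xi,u)-\Psi(\xi,0)\ge\tfrac\gamma8\|u\|^2-O(\|\xi\|\,\|u\|),$$

and every minimizer in $u$ has norm $\lesssim\|\xi\|$.

The same holds for the second-order Taylor polynomial $\Psi_2$ of $\Psi$ at the origin, minimized over all real vectors $u$. Its minimum is a quadratic polynomial $Q_k(\xi)$ with coefficients $\lesssim1$. For $\|\xi\|\le\Xi^{-C}$, the minimizer of $\Psi_2$ lies in the box. Evaluating each of $\Psi,\Psi_2$ at a minimizer of the other then gives

$$|V_k-Q_k|\lesssim\|\xi\|^3.$$

For larger $\xi$ this bound holds because both functions are $\lesssim1$.

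By Lemma 6.4 there are $\pi_k\in\mathbb R[X(S_k)]$, of degree $\lesssim1$, with $|\pi_k-V_k|\le\frac\beta{4p}\|z(S_k)\|^2$. We take $\pi_k=V_k=0$ when $S_k$ is empty. Put

$$h_k=F_k+\sum_{l:\,s(l)=k}\pi_l-\pi_k+\tfrac\beta2\|z(I_k)\|^2\ \in\ \mathbb R[X(I_k)].$$

Then $h_k(x^*)=0$, and (4.12) gives $h_k\ge\frac\beta4\|z(I_k)\|^2$ on $\mathbf B$. The $\pi_k$ cancel in the sum, so

$$\sum_kh_k=\widehat\Phi-\tfrac\beta2\sum_k\|z(I_k)\|^2.\tag{4.13}$$

*Step 3: block certificates.* Lemma 6.5 writes each $h_k$ as a combination of $1$ and the polynomials $4M^2-X_i^2$, $i\in I_k$, with s.o.s. coefficients in $\mathbb R[X(I_k)]$ of degree $\lesssim1$. If $j\in J_k$ is the ball constraint, then

$$4M^2-X_i^2=t_j+(3M^2-b_j)+\sum_{i'\in I_k\setminus\{i\}}X_{i'}^2.$$

So $h_k\in\mathcal C_r(b)$ for some $r\lesssim1$. With (4.11) and (4.13), this proves (3.3) for $\alpha=\beta/2$. $\square$

### 4.3. Proof of Theorem 3.2

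Under Assumption 3.1, the data and their first three derivatives are bounded on $\mathbf B$ by $N_1=N^{C(\kappa,d)}\ge N$. Apply Theorem 3.4 with $N_1$, and use $\nu(N_1)\le\nu(N)$. With probability at least $1-1/N$ there is a $\Xi$-regular minimizer $x^*$, where $\Xi=N^{C'\log(\nu(N)+2)}\ge N$ and $C'=C'(\kappa,d)$. Proposition 3.5 gives (3.3) for all $r\ge r^*$, and we may take $r^*\ge2$.

(a) By (3.3), $f_c-f_c(x^*)\in\mathcal C_r(b)$. The moments of the Dirac measure at $x^*$ are feasible for $\mathbf Q_r(\omega)$, with value $f_c(x^*)$. Weak duality gives the result.

(b) Let $y$ be optimal, and put $Z_i=X_i-x_i^*$. Applying $L_y$ to (3.3) gives $L_y(Z_i^2)=0$ for all $i$.

Suppose that $u\in\mathbb R[X(I_k)]$ has degree at most $r-2$ and $L_y(u^2)=0$. For $i\in I_k$, the Cauchy–Schwarz inequality for $M_r(y,I_k)$ gives $L_y((Z_iu)^2)=L_y(u\cdot Z_i^2u)=0$. By induction, $L_y(Z^{2\alpha})=0$ whenever $\alpha$ is supported in $I_k$ and $1\le|\alpha|\le r-1$.

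A second use of Cauchy–Schwarz gives $L_y(Z^\alpha)=0$ whenever $\alpha$ is supported in $I_k$ and $1\le|\alpha|\le2r-2$. This is (b). $\square$

### 4.4. Proof of Proposition 3.7

Let $\varepsilon=100^{-q-1}$, and take a point of $\mathbf K_b$. Choose $\theta\in[0,\pi]$ with $|u_0-\cos\theta|\le\varepsilon$. On $[-1-\varepsilon,1+\varepsilon]$, both $T_2$ and $T_3$ have Lipschitz constant at most $10$. By induction,

$$|u_i-\cos(2^i\theta)|\le11^i\varepsilon,\qquad|v_i-\cos(3^i\theta)|\le11^i\varepsilon.$$

Hence $1-\cos(2^q\theta)$ and $1-\cos(3^q\theta)$ are at most $2\cdot11^q\varepsilon$. Since $1-\cos\psi\ge2\psi^2/\pi^2$ on $[-\pi,\pi]$, there are integers $a,a'$ with

$$|2^q\theta-2\pi a|,\ \ |3^q\theta-2\pi a'|\ \le\ \pi\sqrt{11^q\varepsilon}\ <\ \pi3^{-q}.$$

Then $|a/2^q-a'/3^q|<6^{-q}$, so the two fractions equal the same integer. As $\theta\le\pi$, this integer is $0$. Thus $3^q\theta<\pi$, and every coordinate of the point is at least $1-3\cdot11^q\varepsilon$. It follows that

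$$\min\mathbf P(\omega)\ge\tfrac12+\sum_ic_i.$$

Now let $\zeta$ be uniform on the multiples of $2\pi/2^q$ modulo $2\pi$, and let $\zeta'$ be uniform on the multiples of $2\pi/3^q$. Give the $u$-blocks the moments of $u_i=\cos(2^i\zeta)$, and the $v$-blocks those of $v_i=\cos(3^i\zeta')$. These random variables satisfy the constraints of their blocks.

The two families of blocks share only $u_0=v_0$. In degrees below $2^q$, the moments of $\cos\zeta$ and $\cos\zeta'$ both equal those of the cosine of a uniform angle. So for $2r<2^q$ we obtain a feasible $y$. It has $L_y(u_0)=0$, and all its first-order moments are at most $1$. Hence $\inf\mathbf Q_r(\omega)\le\sum_ic_i$. $\square$

## 5. Conclusion

For bounded degree and block size, the hypotheses under which Lasserre proved asymptotic convergence give much more after a small random perturbation. With high probability, the same relaxations are exact at a quasi-polynomial order. They are exact at a polynomial order if the constraints have boundedly many approximate dependencies. The only superpolynomial loss comes from iterating Lemma 4.1. We do not know whether the factor $\log(m+2)$ in the exponent can be removed for arbitrary constraints.

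## 6. Appendix

### 6.1. Random perturbations

**Lemma 6.1.** *Let $E$ be continuous on $\mathbf B$. Let $\phi$ be $C^1$ and strictly convex on $\mathbf B$, with $\|\nabla\phi\|\le\eta\le\sigma/2$. If $c$ is uniform on $[0,\sigma]^n$, then with probability at least $1-2n\eta/\sigma$ there is $x^*\in\mathbf B$ such that, for all $x\in\mathbf B$,*

$$E(x)-E(x^*)+\langle c,x-x^*\rangle\ge\phi(x)-\phi(x^*)-\langle\nabla\phi(x^*),x-x^*\rangle.\tag{6.1}$$

*Proof.* Let $Y\subset\mathbf B$ be finite. Partition $[\eta,\sigma-\eta]^n$ into measurable sets $C_a$, $a\in Y$, so that $a$ minimizes $E-\phi+\langle c',\cdot\rangle$ on $Y$ whenever $c'\in C_a$.

For $c\in C_a-\nabla\phi(a)$, inequality (6.1) holds on $Y$ with $x^*=a$. In particular, $a$ is the unique minimizer of $E+\langle c,\cdot\rangle$ on $Y$. The translates $C_a-\nabla\phi(a)$ are therefore disjoint. They lie in $[0,\sigma]^n$, and their total volume is $(\sigma-2\eta)^n$.

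Now take an increasing sequence of finite sets $Y$ with dense union. The vectors $c$ that succeed for infinitely many of them form a set of volume at least $(\sigma-2\eta)^n$. For such $c$, any cluster point of the corresponding minimizers satisfies (6.1) on $\mathbf B$. $\square$

**Lemma 6.2.** *Let $f,g$ be continuous and $\mathbf K_0\ne\emptyset$. Fix $c$, and put $B_0=\max_{\mathbf B}f_c-\min_{\mathbf B}f_c$. If $b$ is uniform on $[0,\sigma]^m$, then with probability at least $1-5mB_0/(\sigma\Lambda)$ every minimizer of $f_c+\Lambda\operatorname{viol}$ on $\mathbf B$ lies in $\mathbf K_b$.*

*Proof.* For $b\ge0$ put $v(b)=\min_{\mathbf K_b}f_c$, and let $\mathbf 1=(1,\dots,1)$. If some minimizer has violation $s>0$, then

$$v(b+s\mathbf 1)\le v(b)-\Lambda s.$$

On a ray $\tau\mapsto b^0+\tau\mathbf 1$ with $b^0\ge0$, the function $v$ is nonincreasing and drops by at most $B_0$ in total. Each bad $\tau$ is the left endpoint of an interval of some length $s$ on which $v$ drops by at least $\Lambda s$. Disjoint intervals of this kind have total length at most $B_0/\Lambda$. By Vitali's covering lemma, the bad $\tau$ have measure at most $5B_0/\Lambda$.

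The cube is covered by the rays that start on its $m$ facets $\{b_j=0\}$, and the corresponding changes of variables have Jacobian $1$. So the bad set has volume at most $m\sigma^{m-1}\cdot5B_0/\Lambda$. $\square$

### 6.2. Optimality conditions

**Lemma 6.3.** *Let $f,g$ be smooth. Let $x^*\in\mathbf K_b$ be interior to $\mathbf B$ and satisfy (3.2), and let $G_A(x^*)$ have full row rank. Then $\nabla f_c(x^*)=G_A(x^*)^T\lambda$ for a unique $\lambda\in\mathbb R^A$. One has $\lambda_j\ge\gamma$ for $j\in A$, and $\sum_j\lambda_j\le\Lambda$. The matrix $H=\nabla^2f(x^*)-\sum_j\lambda_j\nabla^2g_j(x^*)$ satisfies $\langle u,Hu\rangle\ge2\gamma\|u\|^2$ on $\ker G_A(x^*)$.*

*Proof.* The multiplier exists by the Lagrange rule. Insert $x=x^*+su$ in (3.2), divide by $s$, and let $s\downarrow0$. If $G_A(x^*)u$ is the $j$-th unit vector, we get $\lambda_j\ge\gamma$. If $G_A(x^*)u=-\mathbf 1$, we get $\sum_j\lambda_j\le\Lambda$.

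A vector $u\in\ker G_A(x^*)$ is the initial velocity of a smooth feasible curve $x(s)$ on which all constraints in $A$ stay active. Along this curve,

$$f_c(x(s))-f_c(x^*)=\tfrac12s^2\langle u,Hu\rangle+o(s^2).$$

Inequality (3.2) gives the last claim. $\square$

### 6.3. Approximation and certificates in one block

Let $I$ have at most $\kappa$ elements, and let $\mathbf B_I=[-2M,2M]^I$. Let $a$ be an interior point of $\mathbf B_I$, and put $z=x-a$. We use the convention of §4.2. The exponents hidden in the conclusions depend only on $\kappa$ and on the exponents hidden in the hypotheses.

**Lemma 6.4.** *Let $V$ have Lipschitz constant $\lesssim1$ on $\mathbf B_I$. Suppose that $|V-Q|\lesssim\|z\|^3$ for a quadratic polynomial $Q$ with coefficients $\lesssim1$. If $\eta>0$ and $1/\eta\lesssim1$, there is a polynomial $\pi$ of degree $\lesssim1$ with $|\pi-V|\le\eta\|z\|^2$ on $\mathbf B_I$.*

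*Proof.* Let $h=(V-Q)/\|z\|^2$, with $h(a)=0$. Then $|h|\lesssim\|z\|$. Take two points at distance $s\le1$. If both are at distance at least $s^{1/4}$ from $a$, the Lipschitz bound shows that the values of $h$ differ by $O(s/s^{3/4})$. Otherwise both points are within $2s^{1/4}$ of $a$, and both values are $O(s^{1/4})$.

So $h$ is Hölder continuous with exponent $1/4$ and constant $\lesssim1$. Its tensor Bernstein polynomial $h_D$, of degree $D$ in each variable, has uniform error $\lesssim D^{-1/8}$. Take $\pi=Q+\|z\|^2h_D$, with $D$ a large enough power of $\Xi$. $\square$

**Lemma 6.5.** *Let $h\in\mathbb R[X(I)]$ have degree $\lesssim1$ and sup-norm $\lesssim1$ on $\mathbf B_I$. Suppose that $h(a)=0$ and $h\ge\alpha\|z\|^2$ on $\mathbf B_I$, where $\alpha>0$ and $1/\alpha\lesssim1$. Then*

$$h=s_0+\sum_{i\in I}s_i\,(4M^2-X_i^2)$$

*with s.o.s. polynomials $s_0,s_i\in\mathbb R[X(I)]$ of degree $\lesssim1$.*

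*Proof.* By Taylor's formula, $h=z^TP_0(x)z$ with the polynomial matrix

$$P_0(x)=\int_0^1(1-s)\nabla^2h(a+sz)\,ds.$$

Markov's inequality bounds its derivatives of any fixed order by $O(1)$. Since $P_0(a)\succeq\alpha\,\mathrm{Id}$, there is $\varrho>0$, with $1/\varrho\lesssim1$, such that $P_0(x)\succeq\frac\alpha2\mathrm{Id}$ for $\|z\|\le\varrho$.

For $\|z\|>\varrho$, write a vector as $v=\tau z/\|z\|+v_\perp$ with $v_\perp\perp z$. The lower bound on $h$ gives

$$v^TP_0(x)v\ge\tfrac\alpha2\tau^2-O(\|v_\perp\|^2).$$

Hence, for some $Z\lesssim1$, the matrix $P=P_0+Z(\|z\|^2\mathrm{Id}-zz^T)$ satisfies $P\succeq\frac\alpha2\mathrm{Id}$ on $\mathbf B_I$. We still have $h=z^TPz$.

Let $Y=(P-\frac\alpha4\mathrm{Id})^{1/2}$. By the Cauchy integral formula for the matrix square root, the derivatives of $Y$ up to order $\kappa+1$ are $\lesssim1$.

Expand matrix functions in the Chebyshev basis $T_\beta(x)=\prod_iT_{\beta_i}(x_i/2M)$. The norm $\|E\|_*=\sum_\beta\|E_\beta\|$ is submultiplicative. Integration by parts in the angle variables gives $\|Y_\beta\|\lesssim(1+|\beta|)^{-\kappa-1}$. So $\|Y\|_*\lesssim1$, and truncation at degree $D$ has error $\lesssim1/D$ in this norm.

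Thus $Y$ has a truncation $\widehat Y$, of degree $\lesssim1$, for which the symmetric polynomial matrix $E=P-\frac\alpha4\mathrm{Id}-\widehat Y^2$ satisfies $\|E\|_*\le\alpha/4$. Then

$$h=\|\widehat Yz\|^2+\Big(\frac\alpha4-\|E\|_*\Big)\|z\|^2+\sum_\beta\sum_\pm\frac{1\pm T_\beta}2\;z^T\big(\|E_\beta\|\,\mathrm{Id}\pm E_\beta\big)z.$$

The quadratic forms in the last sum are s.o.s. Moreover,

$$1\pm T_\beta=\tfrac12(1\pm T_\beta)^2+\tfrac12(1-T_\beta^2).$$

By telescoping, $1-T_\beta^2$ is a sum of terms $1-T_{\beta_i}(X_i/2M)^2$, each multiplied by a square. Finally, $1-T_k(s)^2=(1-s^2)U_{k-1}(s)^2$, where $U_{k-1}$ is the Chebyshev polynomial of the second kind. This gives the stated representation, with all degrees $\lesssim1$. $\square$
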